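# A Sharp Computational Threshold for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In noiseless mixed linear regression, each of $N$ linear equations in $k$ unknowns is generated by one of two hidden vectors, chosen with probabilities $p_1\ge p_2$. Yi, Caramanis and Sanghavi solved the problem with $O(k\log^2k)$ Gaussian measurements, and showed that it is NP-hard when both the measurements and the labels are worst case. We determine how much of their guarantee survives when the labels stay random and the measurements are arbitrary, provided only that each successive group of $k$ is linearly independent.

The answer is a threshold at $N^*=k\log k/D$, where $D=-\log(2\sqrt{p_1p_2})$. With $(1+\epsilon)N^*$ samples, a semidefinite program solves the equations in polynomial time. With $(1-\epsilon)N^*$ samples and any $p_1<4/5$, solving them is NP-hard under randomized reductions. Thus the threshold, including its constant, rests only on $\mathrm{NP}\ne\mathrm{RP}$. Under a subset sum assumption, the same threshold also limits efficient recovery on instances where the hidden vectors are statistically identifiable.

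## 1 Introduction

We study the model
$$y_i=\langle x_i,\beta_1^*\rangle z_i+\langle x_i,\beta_2^*\rangle(1-z_i),\qquad i=1,\dots,N.$$
The vectors $x_i,\beta_1^*,\beta_2^*\in\mathbb R^k$ are fixed first. The unobserved labels $z_i\in\{0,1\}$ are then drawn independently, with $\mathbb P[z_i=1]=p_1\in[1/2,1)$ and $p_2=1-p_1$. A *solution* is a pair at which the loss
$$\mathcal L(\beta_1,\beta_2)=\sum_i\min_{b=1,2}\,(y_i-\langle x_i,\beta_b\rangle)^2$$
vanishes. This is the loss that alternating minimization tries to minimize. The true pair is always a solution.

Yi, Caramanis and Sanghavi [1] treat two extremes. For Gaussian $x_i$ they obtain exact recovery from $O(k\log^2k)$ samples, even when $p_1=p_2$. For general instances they prove NP-hardness, using two copies of the identity matrix, one further row, and prescribed labels. This leaves open whether random labels and a modest surplus of samples make the problem easy without Gaussian measurements.

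Some condition on the design is needed, since zero rows increase $N$ and change nothing. Let $X$ have rows $x_i$ and put $T=\lfloor N/k\rfloor$. We call $X$ **admissible** if its first $Tk$ rows form $T$ invertible $k\times k$ blocks. Gaussian designs are admissible almost surely. So are all designs in general position, and so is the hard instance of [1]. No condition is placed on moments or conditioning.

**Contribution:** Define
$$D=-\log\big(2\sqrt{p_1p_2}\big)=-\tfrac12\log\big(1-(p_1-p_2)^2\big),\qquad N^*=\frac{k\log k}{D}.$$
For $1/2<p_1<4/5$, we show that finding a solution on admissible designs passes from NP-hard to polynomial time at $N=(1+o(1))N^*$. Near equal weights, $N^*\sim 2k\log k/(p_1-p_2)^2$. So, unless $\mathrm{NP}=\mathrm{RP}$, the budget $O(k\log^2k)$ of [1] suffices for all admissible designs exactly when $p_1-p_2=\Omega(1/\sqrt{\log k})$.

The lower bound is the main result. For $p_1=p_2$ it is easy, because the rows of the instance in [1] can simply be repeated. For $p_1>p_2$, repeated rows leak the answer. If the identity is repeated until $N=(1-\epsilon)N^*$, majority votes reveal all but about $k^\epsilon$ coordinates of $\beta_1^*$. A reduction has to generate such data without knowing a witness.

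### 1.1 Related Work

Later algorithms improve on [1] for Gaussian or sub-Gaussian designs [2, 3], or assume geometrically separated data [4]. For generic designs, algebraic subspace clustering uses order $k^2$ samples [5].

The work closest to our algorithm treats the minority samples as random corruptions. Diakonikolas, Park and Tzamos [6] combine a Forster transform with $\ell_1$ regression. They recover $\beta_1^*$ exactly from $\tilde O(k^3/(p_1-p_2)^2)$ i.i.d. samples in general position. Chen, Koehler, Moitra and Yau [7] obtain approximate recovery for bounded designs from a sum-of-squares program, which constrains the covariance of the retained samples. We take that constraint from [7] and the idea of rescaling first from [6]. The rescaling routine follows [8, 9, 10]. What we add is exact recovery from the optimal number of samples, including the constant. Semidefinite programs were known to reach thresholds of this form for particular random graph models [11].

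On the hardness side, Arpino and Venkataramanan [12] give low-degree evidence that balanced mixtures are hard in the sparse Gaussian problem. Blanc, Koch, Strassle and Tan [13] derive tradeoffs between time and samples from worst-case assumptions, for specially built concept classes. Their reduction enumerates the labels, and so needs exponential hardness to rule out polynomial sample sizes. We know of no earlier result that locates a computational threshold for mixed regression from NP-hardness.

Our reduction simulates the data, in the manner of leakage-resilient circuits [14]. Hiding a bit in a random coset of a code is due to Wyner [15]. The concatenated Steane code, whose weights modulo 4 we exploit, has been used to hide computations and witnesses in [16, 17]. Here every check must itself be a real linear measurement with a random label, and no constant may be lost.

### 1.2 Notation

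Logarithms are natural. We write $\beta(i)$ for a coordinate of $\beta$, $|s|$ for the Hamming weight of a binary word, $\mathbf 1$ for the all-ones vector, $\otimes$ for the Kronecker product, and $d_{TV}$ for total variation distance. The set $J_b^*$ consists of the indices $i\le Tk$ whose sample comes from $\beta_b^*$. A *noisy copy* of a bit or sign flips it with probability $p_2$, independently of everything else.

Inputs are rational, and running time is measured in bit operations. In the lower bounds, $T\ge1$ and the rational number $p_1$ may depend on $k$. Both are then computable in time $\mathrm{poly}(k)$, and $T\le\mathrm{poly}(k)$.

## 2 Algorithms

Assume $T\ge2$, and rescale the equations so that $X$ and $y$ are integral. Sums in this section run over $i\le Tk$.

### 2.1 Reweighting

The first step ignores $y$. It prevents any one sample from dominating a direction. For positive weights $w_i$, let
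$$A=\sum_iw_ix_ix_i^\top,\qquad \tau_i=w_i\,x_i^\top A^{-1}x_i .$$

> **Algorithm 1: Reweighting**
>
> 1. Set every $w_i=1$.
> 2. While some $i$ has $\tau_i>1/(T-1)$, multiply that $w_i$ by $1-\frac1{2T}$ and recompute $A$ and the $\tau_j$.
> 3. Output $w$.

### 2.2 Finding the Majority Vector

**Idea:** Let $A_b=\sum_{i\in J_b^*}w_ix_ix_i^\top$. Above the threshold we will have $A_1\succ A_2$, so the majority samples carry more than half of $A$ in every direction. Any other set carrying half of $A$ then shares a spanning subset with $J_1^*$, and only $\beta_1^*$ can fit it. This argument survives convex relaxation.

Put $\tilde x_i=(-y_i,x_i)\in\mathbb R^{k+1}$. We seek positive semidefinite $(k+1)\times(k+1)$ matrices $Z$ and $V_i$, with $\operatorname{tr}Z=1$ and $\operatorname{tr}V_i\le1$, such that
$$\tilde x_i^\top(V_i-Z)\tilde x_i\ge-\nu\ \text{ for all } i\le Tk,\qquad \sum_iw_i\,(Z-2V_i)\otimes x_ix_i^\top\succeq-\nu I. \tag{1}$$
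The tolerance is $\nu=R^{-6}/100$, where $R$ is a number of polynomial bit length specified in Section 4.3.

> **Algorithm 2: Solving the mixed equations**
>
> 1. Compute $w$ by Algorithm 1, and solve (1).
> 2. Let $J=\{i\le N:\tilde x_i^\top Z\tilde x_i<1/(2R)\}$.
> 3. Output any $\beta_1$ satisfying the equations in $J$, and any $\beta_2$ satisfying the remaining equations.

## 3 Main Results

We begin with the lower bound. Probabilities are over the labels and the algorithm's coins.

**Theorem 1.** *Fix $\epsilon,c>0$ and $\bar p<4/5$. Suppose that $1/2\le p_1\le\bar p$ and*
$$TD\le(1-\epsilon)\log k .$$
*Suppose a randomized polynomial-time algorithm finds a solution with probability at least $c$, for all large $k$, all admissible $X$ with $\lfloor N/k\rfloor=T$, and all $\beta_1^*=-\beta_2^*\in\{\pm1\}^k$. Then $\mathrm{NP}=\mathrm{RP}$.*

The hard designs have $N=Tk+o(k)$ rows and integer entries of magnitude $\mathrm{poly}(k)$. Since the minimum of $\mathcal L$ is zero, the theorem also excludes minimizing $\mathcal L$ to within any factor.

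The matching upper bound comes from two facts about the algorithms.

**Proposition 1.** *For admissible $X$ with $T\ge2$, Algorithm 1 runs in polynomial time. Its weights satisfy*
$$\mathbb P[A_1\not\succ A_2]\le ke^{-(T-1)D},\qquad \mathbb P[A_2\text{ is singular}]\le kp_1^{T-1}.$$

**Proposition 2.** *If $A_1\succ A_2$, then Algorithm 2 computes the set $J=\{i:y_i=\langle x_i,\beta_1^*\rangle\}$ in polynomial time.*

**Theorem 2.** *Let $X$ be admissible with $T\ge2$. With probability at least $1-ke^{-(T-1)D}$, Algorithm 2 returns in polynomial time a solution with $\beta_1=\beta_1^*$.*

*If moreover $\langle x_i,\beta_1^*-\beta_2^*\rangle\ne0$ for all $i\le Tk$, then also $\beta_2=\beta_2^*$, except with additional probability at most $kp_1^{T-1}$.*

The recovery of $\beta_1^*$ uses nothing about the responses on $J_2^*$. It therefore holds under the Massart noise of [6], and lowers their sample bound for general position from $\tilde O(k^3/(p_1-p_2)^2)$ to $O(k\log k/(p_1-p_2)^2)$.

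For fixed $p_1>1/2$ and pairs as in its second part, Theorem 2 recovers both vectors from
$$(1+\epsilon)\,\frac{k\log k}{\min\{D,\log(1/p_1)\}}$$
samples. The minimum equals $D$ exactly when $p_1\le4/5$. No estimator does better on all admissible designs.

**Proposition 3.** *Fix $\epsilon>0$, and let $X$ consist of $T$ copies of $I_k$, where $T\min\{D,\log(1/p_1)\}\le(1-\epsilon)\log k$. For every estimator there is a pair $\beta_1^*,\beta_2^*$, differing in every coordinate, that it recovers with probability $o(1)$.*

Proposition 3 concerns missing information, while Theorem 1 concerns a task for which no information is missing. One may still ask whether the true pair can be found efficiently whenever the data determine it. We answer this under an average-case assumption of the kind studied in [18].

**Assumption SS($\theta$).** *Let $L(n)=\Theta(n^{1+\theta})$ be computable in polynomial time. Draw $a\in\{1,\dots,2^L\}^n$ and $s\in\{\pm1\}^n$ uniformly. No randomized polynomial-time algorithm recovers $s$ from $(a,\langle a,s\rangle)$ with probability bounded away from zero.*

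Here $\theta\in(0,1)$ is rational. The standard lattice attack needs $L$ of order about $n^2$ [19].

**Theorem 3.** *Fix $\epsilon>0$ and a rational $b\in(0,1]$, and let $p_1\le4/5$. Let $X$ consist of $T$ copies of $I_k$ and one row drawn uniformly from $\{1,\dots,2^L\}^k$, where $L=\lceil3k^b\rceil$. Let $\beta_1^*=-\beta_2^*$ be uniform in $\{\pm1\}^k$.*

1. *If $kp_1^T\to0$ and $ke^{-TD}\le k^b$, exhaustive search recovers $\{\beta_1^*,\beta_2^*\}$ with probability $1-o(1)$. For $b=1$, with probability $1-o(1)$ there is no other solution.*
2. *If $ke^{-TD}\ge k^{b/(1+\theta)+\epsilon}$ and SS($\theta$) holds, no randomized polynomial-time algorithm recovers $\{\beta_1^*,\beta_2^*\}$ with probability bounded away from zero.*

Two choices of $b$ are informative.

**The gap reaches the threshold.** Fix $p_1\in(1/2,4/5)$, and let $T=\lceil r\log k\rceil$ with $1/\log(1/p_1)<r<1/D$. Choose $b$ with $b/(1+\theta)<1-rD<b$. Both parts apply, so recovery can be possible but intractable arbitrarily close to $N^*$.

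**The gap is unbounded.** For $b=1$, the last row and $\lceil5\log k\rceil$ copies of $I_k$ determine the pair. Efficient recovery needs order $k\log k/(p_1-p_2)^2$ samples, which Theorem 2 attains.

Two questions remain open. For $p_1\ge4/5$ we determine the threshold for exact recovery, but not the complexity of finding some solution below $N^*$. Also, our hard designs have repeated rows, so designs in general position might need fewer samples.

## 4 Proofs

This section proves Theorems 1 and 2 and Propositions 1 and 2. The other results, and the lemmas, are proved in the appendix.

### 4.1 Proof of Theorem 1

We use two lemmas. The first hides a bit when each symbol of its encoding is observed once.

**Lemma 1.** *Given $\eta\in(0,1)$, one can construct in time $\mathrm{poly}(1/\eta)$ a binary linear code $C$ of odd length $\ell$ with the following properties.*

1. *For $\alpha\in\{0,1\}$, every $s\in C+\alpha\mathbf 1$ has $|s|\equiv\alpha\ell\pmod4$.*
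2. *For $p_1\le4/5$, a noisy copy of a uniform word of $C$ and a noisy copy of a uniform word of $C+\mathbf 1$ are within total variation distance $\eta$.*

The second hides an integer in a sum of signs, each of which is observed many times.

**Lemma 2.** *Let $p_1\le4/5$. Let $P_\pm$ be the law of $t$ noisy copies of $\pm1$, and put $\omega_t=1-d_{TV}(P_+,P_-)$.*

1. *We have $\omega_t\ge\exp(-tD-2\sqrt{tD})$.*
2. *Let $S$ be the sum of $B$ independent uniform signs, and let $O$ consist of $t$ noisy copies of each sign. For every integer $u$,*
$$d_{TV}\big((O,S-2u),\,(O,S)\big)\le |u|/\sqrt{B\omega_t}.$$

We reduce from positive 1-in-3 SAT, which is NP-complete [20]. An instance is a set of triples from $\{1,\dots,n\}$. One must decide whether some $\alpha\in\{0,1\}^n$ has exactly one 1 in each triple. Asymptotics below are as $n\to\infty$.

**An integer system.** Take $C$ from Lemma 1 with $\eta=n^{-2}$. Let $h_1,h_2,\ldots\in\{0,1\}^\ell$ be a basis of parity checks for the linear code $C\cup(C+\mathbf 1)$. Introduce a word $s_v\in\{0,1\}^\ell$ for each variable $v$, and impose the following equations over the integers:
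$$\begin{aligned}\langle h_r,s_v\rangle&=2g_{v,r}&&\text{for all }v,r,\\ |s_v|+|s_{v'}|+|s_{v''}|&=\ell+4g_{v,v',v''}&&\text{for each triple }\{v,v',v''\}.\end{aligned}\tag{2}$$
Each equation has its own integer unknown $g$, which we call a carry.

The first line is solvable exactly when each $s_v$ lies in a coset $C+\alpha_v\mathbf 1$. Since $\ell$ is odd, Lemma 1 shows that the second line is then solvable exactly when $\alpha_v+\alpha_{v'}+\alpha_{v''}\equiv1\pmod4$ for every triple. This says that $\alpha$ is a satisfying assignment.

Hence any solution of (2) yields a satisfying assignment, through $\alpha_v=|s_v|\bmod2$. Conversely, if $\alpha$ is satisfying, then *every* choice of words $s_v\in C+\alpha_v\mathbf 1$ extends to a solution, with carries at most $\ell$ in absolute value.

Collect the bits and carries in a vector $u\in\mathbb Z^m$, and write (2) as $Fu=f$. Here $m=\mathrm{poly}(n)$.

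**Parameters.** We may assume $\epsilon\le1/2$. Since $\bar p<4/5$, there is a constant $\kappa>0$ such that
$$p_1e^D=\tfrac12\sqrt{p_1/p_2}\le e^{-\kappa}. \tag{3}$$
Fix a rational $\delta$ with $0<\delta\le\min\{\epsilon,\kappa\}/2$, and set
$$k=(m\ell)^{\lceil4/\delta\rceil},\qquad t=\max\{T,\lceil\log k\rceil\}.$$
Because $D\le\log(5/4)<1/4$, we still have $tD\le(1-\epsilon)\log k$.

Choose an integer $B$ between $k^\delta e^{tD}$ and $2k^\delta e^{tD}$. By (3) and Lemma 2,
$$m\ell\le k^{\delta/4},\qquad B\le2k^{1-\delta},\qquad Bp_1^t\le2k^{-\delta},\qquad B\omega_t\ge k^{\delta-o(1)}. \tag{4}$$
The last two bounds drive the construction. Among $B$ coordinates measured $t$ times each, all are likely to be seen under both labels, yet many give no indication of which label is which.

**The instance.** Suppose for now that a satisfying assignment $\alpha$ is known. Draw each $s_v$ independently and uniformly from $C+\alpha_v\mathbf 1$, and let $u$ be the resulting solution of (2).

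Among the $k$ coordinates, reserve one reference coordinate, indexed $0$, and $m$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_m$ of size $B$. Call these $mB+1=o(k)$ coordinates *active*. Let $\sigma\in\{\pm1\}^k$ have independent uniform entries on the blocks, and equal 1 elsewhere. Set $\beta_1^*=\sigma$ and $\beta_2^*=-\sigma$.

Define integers $c_j$ and linear forms $\Lambda_j$ by
$$c_j=\sum_{i\in\mathcal B_j}\sigma(i)-2u_j,\qquad \Lambda_j(\beta)=\sum_{i\in\mathcal B_j}\beta(i)-c_j\,\beta(0). \tag{5}$$
Thus $\Lambda_j(\sigma)=2u_j$. The rows of $X$, viewed as linear forms, are:

- (a) $T$ copies of $I_k$, followed by $t-T$ more copies of $\beta(i)$ for each active $i$;
- (b) one row $\Lambda_j(\beta)-\beta(0)$ for each $j$ that indexes a bit;
- (c) one row $\sum_jF_{rj}\Lambda_j(\beta)-2f_r\,\beta(0)$ for each equation $r$ of (2).

By (4), there are at most $\lceil\log k\rceil(mB+1)+m=o(k)$ rows beyond the first $Tk$. So $X$ is admissible and $\lfloor N/k\rfloor=T$.

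Now draw the labels. Rows (a) give noisy copies of the coordinates of $\sigma$, with $t$ copies for each active coordinate. Rows (b) give one noisy copy of each sign $2u_j-1$, that is, one noisy copy of each word $s_v$. Rows (c) have response zero. The labels are independent of $(X,\sigma)$, so the assumed algorithm finds a solution with probability at least $c$.

**Every solution gives an assignment.** The probability that some active coordinate fails to show both responses $+1$ and $-1$ is at most $2(mB+1)p_1^t=o(1)$. Suppose all of them show both.

Then every solution has $\{\beta_1(i),\beta_2(i)\}=\{1,-1\}$ at each active $i$. Let $\beta$ be the member of the pair with $\beta(0)=1$. The other member equals $-\beta$ on the active coordinates. Since $c_j\equiv B\pmod2$, each $u_j'=\Lambda_j(\beta)/2$ is an integer.

Rows (b) and (c) involve only active coordinates, so $\beta$ satisfies them up to sign. Rows (b) give $|2u_j'-1|=1$, so the bit entries of $u'$ lie in $\{0,1\}$. Rows (c) give $Fu'=f$. Thus $u'$ solves (2).

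We conclude that running the algorithm and decoding its output in this way gives a satisfying assignment with probability at least $c-o(1)$.

**Generating the instance without $\alpha$.** The input $(X,y)$ is a function of the offsets $c_j$, the responses to rows (a), and the noisy words. We change their joint law in two steps.

First, replace each $c_j$ by $\sum_{i\in\mathcal B_j}\sigma(i)$, keeping all the responses. Condition on $u$ and on the noisy words. The blocks remain independent, and Lemma 2 applies to each. By (4), the law moves in total variation by at most
$$\sum_j\frac{|u_j|}{\sqrt{B\omega_t}}\le\frac{m\ell}{\sqrt{B\omega_t}}\le k^{-\delta/4+o(1)}.$$

After this change, the noisy words are independent of each other and of everything else. Second, replace each of them by a noisy copy of a uniform word of $C$. By Lemma 1, the law moves by at most $n\eta=1/n$.

The resulting law does not involve $\alpha$. It can be sampled in polynomial time, to within exponentially small error, from the list of triples alone.

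The reduction samples from this law, runs the algorithm up to its time bound, and decodes. It accepts only if it obtains a satisfying assignment. It accepts satisfiable instances with probability at least $c-o(1)$, and never accepts unsatisfiable ones. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### 4.2 Proof of Proposition 1

**Termination.** Let
$$\Phi=\log\det A-\frac1T\sum_{i\le Tk}\log w_i .$$
Each of the $T$ blocks is an invertible integer matrix, and $A$ dominates that block's contribution to it. So $\det A$ is at least the product of the weights in any one block. Averaging the logarithms over the blocks gives $\Phi\ge0$.

By the matrix determinant lemma, one update changes $\Phi$ by
$$\log\Big(1-\frac{\tau_i}{2T}\Big)-\frac1T\log\Big(1-\frac1{2T}\Big)\le-\frac1{2T}\Big(\frac1{T-1}-\frac1{T-1/2}\Big)\le-\frac1{4T^3}.$$
There are therefore at most $4T^3\log\det(X^\top X)$ updates. This is polynomial in the input length, and so is the bit length of the weights.

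**Concentration.** We use Tropp's inequality [21, Lemma 3.4]: for independent bounded random symmetric matrices $Y_i$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\,e^{Y_i}\Big).$$
The weights do not depend on the labels. Put $v_i=\sqrt{w_i}\,A^{-1/2}x_i$. Then $\sum_iv_iv_i^\top=I$ and $\|v_i\|^2=\tau_i\in(0,1/(T-1)]$.

Let $g_i$ be i.i.d. bounded real random variables, and let $\psi(s)=\log\mathbb E\,e^{sg_1}$. Convexity gives $\psi(s)\le s\psi(1)$ on $[0,1]$. So $Y_i=(T-1)g_iv_iv_i^\top$ satisfies
$$\log\mathbb E\,e^{Y_i}=\frac{\psi((T-1)\tau_i)}{\tau_i}\,v_iv_i^\top\preceq(T-1)\psi(1)\,v_iv_i^\top .$$
Tropp's and Markov's inequalities now give
$$\mathbb P\Big[\lambda_{\max}\Big(\sum_ig_iv_iv_i^\top\Big)\ge0\Big]\le k\,(\mathbb E\,e^{g_1})^{T-1}.$$

The first claim is trivial if $p_1=p_2$. Otherwise take $g_i=\frac12(1-2z_i)\log(p_1/p_2)$, for which $\mathbb E\,e^{g_1}=e^{-D}$. For the second claim, take $g_i=-s(1-z_i)$ and let $s\to\infty$. ∎

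### 4.3 Proof of Proposition 2

**Feasibility.** Let $\phi$ be the unit vector along $(1,\beta_1^*)$, so that $\langle\phi,\tilde x_i\rangle=0$ for $i\in J_1^*$. Take $Z=\phi\phi^\top$, with $V_i=0$ on $J_1^*$ and $V_i=Z$ on $J_2^*$. The sum in (1) equals $Z\otimes(A_1-A_2)\succeq0$, so (1) holds with tolerance zero.

The smallest slack in (1) is a concave function on an explicit compact convex set of matrices. The ellipsoid method [22] maximizes it to within $\nu$ in time polynomial in the input length and $\log(1/\nu)$. This produces a solution of (1).

**Every solution is near $\phi\phi^\top$.** Define the $(k+1)\times k$ matrix $K$ by $Kx=(-\langle x,\beta_1^*\rangle,x)$, and put $G=K^\top ZK\succeq0$. For $i\in J_1^*$ we have $Kx_i=\tilde x_i$.

The vector $v=\sum_j(Ke_j)\otimes e_j$ has squared norm $\|K\|_F^2$. For every matrix $M$ it satisfies
$$v^\top(M\otimes xx^\top)v=(Kx)^\top M(Kx).$$
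Test the matrix inequality in (1) against $v$. Then use $V_i\succeq0$ on $J_2^*$, the scalar inequalities on $J_1^*$, and $w_i\le1$. This gives
$$\langle A_1+A_2,G\rangle+\nu\|K\|_F^2\ \ge\ 2\sum_{i\in J_1^*}w_i\,\tilde x_i^\top V_i\tilde x_i\ \ge\ 2\langle A_1,G\rangle-2\nu N .$$
Therefore
$$\operatorname{tr}G\le\frac{\nu(\|K\|_F^2+2N)}{\lambda_{\min}(A_1-A_2)}. \tag{6}$$

The range of $K$ is $\phi^\perp$ and $K^\top K\succeq I$, so $KK^\top\succeq I-\phi\phi^\top$. Hence $1-\phi^\top Z\phi\le\operatorname{tr}G$. Since $\|Z\|_F\le1$,
$$\|Z-\phi\phi^\top\|_F^2\le2\operatorname{tr}G. \tag{7}$$

**Rounding.** Since $A_1\succ0$, the vector $\beta_1^*$ solves a nonsingular $k\times k$ subsystem of the input. Also, $A_1-A_2$ is a positive definite rational matrix of polynomial bit length. By Cramer's rule there is an integer $R=2^{\mathrm{poly}}$, depending only on the input length, such that:

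- $N$, $\|K\|_F^2$, $1/\lambda_{\min}(A_1-A_2)$ and all $\|\tilde x_i\|^2$ are at most $R$;
- every nonzero value of $\langle\phi,\tilde x_i\rangle^2$ is at least $1/R$.

With $\nu=R^{-6}/100$, (6) and (7) give
$$\big|\tilde x_i^\top Z\tilde x_i-\langle\phi,\tilde x_i\rangle^2\big|\le\sqrt{6\nu}\,R^2<\frac1{2R}\qquad\text{for all }i\le N.$$
So $i\in J$ exactly when $\langle\phi,\tilde x_i\rangle=0$, that is, when $y_i=\langle x_i,\beta_1^*\rangle$. ∎

### 4.4 Proof of Theorem 2

Suppose $A_1\succ A_2$. By Proposition 2, $J$ is the set of equations satisfied by $\beta_1^*$. Its rows span $\mathbb R^k$, so $\beta_1=\beta_1^*$. Every other equation is satisfied by $\beta_2^*$. The remaining system is therefore consistent, and the output is a solution.

Under the additional hypothesis, $J_2^*$ is disjoint from $J$. If $A_2$ is nonsingular, the remaining system then has $\beta_2^*$ as its only solution. Proposition 1 supplies both probabilities. ∎

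## A Appendix

### A.1 Supporting Lemma

All the remaining proofs use the following standard fact.

**Lemma 3.** *If two laws on a finite set satisfy $d_{TV}(P_0,P_1)\le\eta\le1$, then there are laws $Q,Q_0,Q_1$ with $P_\alpha=(1-\eta)Q+\eta Q_\alpha$ for $\alpha=0,1$.*

*Proof.* The cases $\eta\in\{0,1\}$ are trivial. Otherwise let $Q$ be proportional to $\min\{P_0,P_1\}$, which has mass at least $1-\eta$. Then $P_\alpha-(1-\eta)Q$ is nonnegative and has mass $\eta$. ∎

Thus a sample from $P_\alpha$ can be generated by declaring $\alpha$ *erased* with probability $1-\eta$, independently of its value. When $\alpha$ is erased, the sample does not depend on it.

### A.2 Proof of Lemma 1

We build codes $C_0,C_1,\dots$ of odd length in which every weight is a multiple of 4. Property 1 follows, because $|s+\mathbf 1|=\ell-|s|$. Call the distance in property 2 the *leakage* of the code.

**The base code.** The binary Golay code $\mathcal G$ of length 23 has weight enumerator
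$$1+253x^7+506x^8+1288x^{11}+1288x^{12}+506x^{15}+253x^{16}+x^{23},$$
and its dual is its even-weight subcode [23]. Let $C_0$ be that subcode. Its weights are $0,8,12,16$, and $C_0^\perp=\mathcal G$.

Put $\gamma=p_1-p_2\le3/5$. With respect to the uniform law, a noisy copy of a uniform word of $C_0+\alpha\mathbf 1$ has density
$$f_\alpha(o)=\sum_{v\in\mathcal G}\gamma^{|v|}(-1)^{\alpha|v|}(-1)^{\langle v,o\rangle}.$$
By Cauchy–Schwarz and Parseval, the square of the leakage is at most
$$\tfrac14\mathbb E(f_0-f_1)^2=253\gamma^{14}+1288\gamma^{22}+(506\gamma^{30}+\gamma^{46})<0.1983+0.0170+0.0002<0.47^2 .$$

**Concatenation.** Let $\mathcal S$ be the simplex code of length 7. Its seven nonzero words have weight 4, and their supports are the complements of the lines of the Fano plane. Define
$$C_{r+1}=\{(c_1+a_1\mathbf 1,\dots,c_7+a_7\mathbf 1):\ c_j\in C_r,\ a\in\mathcal S\}.$$
This code is linear and has odd length. If $C_r$ has length $\ell$, the displayed word has weight congruent to $\ell|a|\equiv0\pmod4$.

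To draw a uniform word of $C_{r+1}+\alpha\mathbf 1$, draw $a$ uniformly from $\mathcal S+\alpha\mathbf 1$, and then draw independent uniform words from the seven cosets $C_r+a_j\mathbf 1$.

Suppose $C_r$ has leakage at most $\eta$. By Lemma 3, the noisy word can be generated from a random set $U\subseteq\{1,\dots,7\}$ and the restriction $a_U$. The set $U$ is independent of $a$, and contains each index independently with probability $\eta$.

If $U$ lies in the support of a word of $\mathcal S$, then adding that word has the same effect on $U$ as adding $\mathbf 1$. In that case the law of $a_U$ does not depend on $\alpha$. The sets with this property are all those of size at most two, 28 of size three, and 7 of size four. So the leakage of $C_{r+1}$ is at most
$$\begin{aligned}h(\eta)&=7\eta^3(1-\eta)^4+28\eta^4(1-\eta)^3+21\eta^5(1-\eta)^2+7\eta^6(1-\eta)+\eta^7\\&=\eta-\eta(1-\eta)(1-2\eta)(1+3\eta-6\eta^3+3\eta^4).\end{aligned}$$

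For $\eta\le0.47$ the last factor is at least 1, and $(1-\eta)(1-2\eta)\ge0.03$. Hence $h(\eta)\le0.97\eta$. So $C_r$ has leakage at most $0.47\cdot0.97^r$ and length $23\cdot7^r$. A logarithmic number of levels reaches the target leakage, and a generator matrix can be written down recursively. ∎

### A.3 Proof of Lemma 2

(1) Let $\lambda=\frac12\log(p_1/p_2)\in[0,\log2]$. Then $D=\log\cosh\lambda\ge\lambda^2/4$. If $o\in\{\pm1\}^t$ has sum $W$, then $P_\pm(o)=2^{-t}e^{-tD\pm\lambda W}$. Taking $o$ uniform and applying Jensen's inequality,
$$\omega_t=\sum_o\min\{P_+(o),P_-(o)\}=e^{-tD}\,\mathbb E\,e^{-\lambda|W|}\ge e^{-tD-\lambda\sqrt t}\ge e^{-tD-2\sqrt{tD}} .$$

(2) Generate $O$ by Lemma 3, erasing each sign with probability $\omega_t$. Let $E\sim\mathrm{Bin}(B,\omega_t)$ be the number of erased signs. Condition on the erased set, the unerased signs and $O$. Then $S/2$ is a constant plus a $\mathrm{Bin}(E,1/2)$ variable.

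This binomial law is unimodal. Its distance from its shift by one therefore equals its largest atom, which is at most $(E+1)^{-1/2}$. A shift by $u$ costs at most $|u|$ times as much. Finally,
$$\mathbb E\,(E+1)^{-1/2}\le\big(\mathbb E\,(E+1)^{-1}\big)^{1/2}\le\big((B+1)\omega_t\big)^{-1/2}.\qquad∎$$

### A.4 Proof of Proposition 3

If $p_1\le4/5$, the minimum is $D$. Draw $\beta_1^*=-\beta_2^*$ uniformly from $\{\pm1\}^k$. By Lemmas 2 and 3, each coordinate is erased independently with probability $\omega_T\ge k^{-1+\epsilon-o(1)}$. Any estimator therefore finds the unordered pair with probability at most $2(1-\omega_T/2)^k=o(1)$.

If $p_1>4/5$, the minimum is $\log(1/p_1)$. Take $\beta_1^*=\mathbf 1$, and draw $\beta_2^*$ uniformly from $\{0,-1\}^k$. Each coordinate of $\beta_2^*$ goes unobserved with probability $p_1^T\ge k^{-1+\epsilon}$. The success probability is at most $(1-p_1^T/2)^k=o(1)$.

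In both cases, some pair has success probability at most the average. ∎

### A.5 Proof of Theorem 3

Write $\sigma=\beta_1^*$, and let $a$ be the last row of $X$.

(1) With probability at least $1-2kp_1^T$, every coordinate shows both responses. Every solution then has the form $(\sigma',-\sigma')$, where $\sigma'\in\{\pm1\}^k$ and $\langle a,\sigma'\rangle=\pm\langle a,\sigma\rangle$. For a fixed $\sigma'\ne\pm\sigma$, this condition has probability at most $2^{1-L}$ over $a$. For $b=1$, a union bound over the $2^k$ sign vectors gives uniqueness.

For general $b$, output the solution whose first vector fits the most of the first $Tk$ samples. Let $\mathcal R$ be the set of sign vectors that fit at least as many of those samples as $\sigma$ does. By Chernoff's bound, a vector at Hamming distance $d$ from $\sigma$ lies in $\mathcal R$ with probability at most $e^{-dTD}$. Hence
$$\mathbb E|\mathcal R|\le(1+e^{-TD})^k\le e^{k^b}.$$
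The pair $(\sigma,\mathcal R)$ is independent of $a$. So $\mathcal R$ contains a solution other than $\pm\sigma$ with probability at most $2^{1-L}e^{k^b}=o(1)$.

(2) Given $n$, put $k=\lceil n^{(1+\theta)/b}\rceil$, so that $L=\lceil3k^b\rceil=\Theta(n^{1+\theta})$. Take a subset sum challenge with parameters $n,L$ and secret $s$.

Erase each of the $k$ coordinates independently with probability $\omega_T$. By Lemma 2, $k\omega_T\ge nk^{\epsilon-o(1)}$. So at least $n$ coordinates are erased with probability $1-o(1)$.

Place the challenge weights on the first $n$ erased coordinates, and regard $s$ as the signs there. Draw all other weights and signs uniformly. The challenge sum then determines $\langle a,\sigma\rangle$, and a random label gives the last response.

Generate the other responses by Lemma 3, which does not need the erased signs. The laws involved are invariant under permuting the $T$ copies. They can therefore be sampled in polynomial time, by first drawing the number of $+1$ responses.

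The result is within $o(1)$, in total variation, of the instance in the theorem. Recovering $\{\sigma,-\sigma\}$ reveals $s$ up to sign, and guessing the sign loses only a factor of two. A success probability bounded away from zero would therefore contradict SS($\theta$). ∎
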